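# Limit Sets and Rates of No-Swap-Regret Self-Play in Monotone Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Paes Leme, Piliouras and Schneider proved that identical no-swap-regret learners in a generic two-player symmetric zero-sum game spend almost all rounds near the Nash equilibrium. We extend their theorem to *every* symmetric monotone game, with any number of players and any compact convex strategy set. Almost all iterates approach the set $H$ of strategies in the affine hull of the symmetric equilibria. In finite games no smaller closed set has this property, so convergence to the equilibrium set is guaranteed exactly when every point of $H$ is an equilibrium. This condition holds in every monotone game after almost every linear perturbation, but it fails in a six-action zero-sum game.

We also strengthen the mode of convergence. In every finite symmetric zero-sum game, and in almost every linear perturbation of a finite monotone game, the summed squared distance to $H$ is at most a constant times the swap regret. This rate is optimal. In the same games, if the swap regret is sublinear in the cumulative variance of the rewards, then it stays bounded and the *last* iterate converges to $H$.

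## 1 Introduction

Regret bounds usually describe time averages and say little about individual rounds. Multiplicative Weights, for example, moves away from an interior equilibrium of a zero-sum game [1]. Optimistic updates can restore convergence [5], but such results concern a particular update rule. In general games, even optimal swap regret is compatible with chaos [16].

Paes Leme, Piliouras and Schneider [15] found a setting where a regret guarantee alone controls the iterates. If two copies of a no-swap-regret algorithm, identically initialized, play a generic symmetric zero-sum game, then all but a vanishing fraction of their iterates are close to the Nash equilibrium. Later work [14, 16] quotes this theorem for zero-sum games, and we know of no published strengthening.

The proof in [15] rests on the uniqueness of the correlated equilibrium. It therefore leaves out zero-sum games with several equilibria, as well as general-sum games such as Hawk–Dove. The paper gives no rate, and it asks for generalizations to more than two players. This leads to the following question.

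*In which symmetric games does no-swap-regret self-play converge, to which set, and how fast?*

We answer it for monotone games, also known as stable games [10]. This class contains all two-player symmetric zero-sum games and many general-sum and multiplayer games.

**Informal theorem:** In every symmetric monotone game, no-swap-regret self-play spends almost all rounds near the affine hull of the symmetric equilibria. For finite games this is the exact limit set (Theorem 5). In all finite zero-sum games and generic finite monotone games, the summed squared distance to this set is $O(\mathsf{SwapReg}_T)$ (Theorem 8), and a variance-adaptive regret bound forces last-iterate convergence to it (Theorem 9).

Monotonicity cannot be weakened for any class of games that is closed under restricting the strategy set and adding linear payoffs (Lemma 7). The zero-sum condition, in contrast, is insufficient once there are three players.

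Two arguments drive the proofs. The first reweights the limiting distribution of play by an affine function and shows that the reweighted mean is always an equilibrium. It adapts Forges' observation [6] that conditional beliefs in a correlated equilibrium of a zero-sum game are optimal strategies. The second builds a single affine deviation whose gain is nonnegative in *every* round and dominates the error of that round. This gives the rate. Combined with the self-bounding technique for second-order regret bounds [3, 7], it also gives last-iterate convergence.

The limiting distributions that we study are known objects. In two-player finite games they induce the exchangeable equilibria of Stein, Ozdaglar and Parrilo [17]. In general they solve the expected variational inequalities with linear deviations of Zhang et al. [20]. That paper recovers ordinary solutions from such distributions in certain cases, including polymatrix zero-sum games and quasar-concave maximization. We locate their support for every monotone field. Finally, Kakade and Foster [12] obtain frequent Nash play in arbitrary games from a shared weakly calibrated forecast. Their condition involves all Lipschitz test functions, whereas ours involves only affine deviations.

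## 2 Model and Preliminaries

### 2.1 Symmetric games and learners

A *game* is a pair $(K,v)$, where $K\subset\mathbb R^d$ is nonempty, compact and convex, and $v:K\to\mathbb R^d$ is continuous. A player who uses $z$ while all others use $x$ earns $\langle v(x),z\rangle$. In a finite symmetric game with $n$ players and $N$ actions, $K$ is the simplex $\Delta_N$ and $v$ is a polynomial of degree at most $n-1$. All norms are Euclidean.

The gain from deviating from $x$ to $z$ is
$$g(x,z)=\langle v(x),z-x\rangle,$$
which is affine in $z$. The game is *monotone* if $\langle v(x)-v(z),x-z\rangle\le 0$ on $K$. Equivalently,
$$g(x,z)\ge -g(z,x)\qquad\text{for all }x,z\in K. \tag{1}$$
The following games are monotone.

- *Symmetric zero-sum games*, by which we mean the two-player games $v(x)=Ax$ with $A^\top=-A$. The set $K$ may be a simplex or, for instance, a sequence-form polytope.
- Two-player general-sum matrix games with $z^\top Az\le0$ whenever $\sum_i z_i=0$.
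- Games in which each of $n$ players plays one symmetric zero-sum matrix game against all the others, and also pays a cost that is nondecreasing in the number of players sharing her action.

Adding a *bonus* $\xi\in\mathbb R^d$ replaces $v$ by $v+\xi$ and preserves monotonicity.

A learning algorithm deterministically maps past reward vectors $r_1,\dots,r_{t-1}$ to a strategy $x_t\in K$. Rewards lie in a fixed bounded set containing $v(K)$. The swap regret is
$$\mathsf{SwapReg}_T=\max_{\phi\in\Phi}\sum_{t=1}^T\langle r_t,\phi(x_t)-x_t\rangle,$$
where $\Phi$ is the set of affine maps from $K$ to itself. On the simplex this is ordinary swap regret, and elsewhere it is called linear swap regret. An algorithm is *no-swap-regret* if it guarantees $\mathsf{SwapReg}_T=o(T)$. Regret $O(\sqrt T)$ is attainable on every $K$ [2, 8, 4].

If $K$ is a polytope, then so is $\Phi$, because membership amounts to linear constraints on the images of the vertices. In that case it suffices to test the finitely many vertices of $\Phi$.

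In *self-play*, all players run the same algorithm. They then play a common $x_t$ and receive $r_t=v(x_t)$, so
$$\mathsf{SwapReg}_T=\max_{\phi\in\Phi}\sum_{t=1}^T g(x_t,\phi(x_t)). \tag{2}$$
We use (2) to define the swap regret of any sequence in $K$.

As in [15], our negative results concern what a regret guarantee alone implies, and the algorithms in them may depend on the game. It is then enough to construct sequences.

**Lemma 1.** *Suppose a sequence satisfies $\mathsf{SwapReg}_T\le R(T)$ for all $T$, with $R$ nondecreasing. Then it is the self-play trajectory of an algorithm that guarantees swap regret $R(T)+O(\sqrt T)$ against arbitrary rewards.*

*Proof.* Follow the sequence until the first round with $r_t\ne v(x_t)$, and then start an algorithm with regret $O(\sqrt T)$. Swap regret is subadditive over time intervals, and the switching round costs $O(1)$. □

### 2.2 Equilibria in monotone games

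An *equilibrium* is a symmetric Nash equilibrium, that is, a point $x$ with $g(x,z)\le0$ for all $z\in K$. The set $X^*$ of equilibria is nonempty. For monotone games, Minty's lemma states that
$$X^*=\{x\in K:\ g(z,x)\ge0\text{ for all }z\in K\}. \tag{3}$$
See [13] for both facts. By (3), $X^*$ is compact and convex. Our results concern the possibly larger set
$$H=K\cap\operatorname{aff}(X^*).$$

When $K$ is a polytope, the best responses to a strategy form a face of $K$. An equilibrium is *quasi-strict* if it lies in the relative interior of its own best-response face. On the simplex, this means that it uses every pure best response.

Tucker's theorem [18] states that for every skew-symmetric matrix $A$ there is a $p\in\Delta_N$ with $Ap\le0$ and $p-Ap>0$ coordinatewise. Thus every symmetric zero-sum matrix game has a quasi-strict equilibrium. The same holds on any polytope, by treating its vertices as pure actions.

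### 2.3 Convergence to a set

A sequence has *frequent-iterate convergence* to a closed set $C$ if, for each $\varepsilon>0$, the fraction of rounds $t\le T$ with $\operatorname{dist}(x_t,C)>\varepsilon$ tends to zero. For a singleton $C$, this is the notion of [15]. The sequence has *last-iterate convergence* to $C$ if $\operatorname{dist}(x_t,C)\to0$.

## 3 The Limit Set of Symmetric Swap Regret in Monotone Games

We first determine where a distribution with no profitable affine deviation can put its mass.

**Lemma 2.** *Let the game be monotone, and let $x$ be a random point of $K$ with $\mathbb E\,g(x,\phi(x))\le0$ for all $\phi\in\Phi$. Then $x\in H$ almost surely.*

*Proof.* Let $\ell:K\to[0,1]$ be affine with $\mathbb E\,\ell(x)>0$, and define the reweighted mean
$$m_\ell=\frac{\mathbb E[\ell(x)\,x]}{\mathbb E\,\ell(x)}\in K.$$
We claim that $m_\ell\in X^*$. Fix $p\in X^*$ and $z\in K$. The map $\phi(x)=\ell(x)z+(1-\ell(x))p$ belongs to $\Phi$. We have $g(x,p)\ge0$ by (3), and $g(x,z)\ge-g(z,x)$ by (1). Therefore
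$$0\ge\mathbb E\big[\ell(x)g(x,z)+(1-\ell(x))g(x,p)\big]\ge-\mathbb E[\ell(x)g(z,x)]=-\mathbb E[\ell(x)]\;g(z,m_\ell).$$
Since $z$ is arbitrary, the claim follows from (3).

Now let $a$ be an affine function that vanishes on $X^*$, scaled so that $|a|\le1$ on $K$. Taking $\ell=1$ gives $\mathbb E\,a(x)=0$. Taking $\ell=(1+a)/2$, which has mean $1/2$, gives
$$0=a(m_\ell)=\mathbb E[(1+a(x))\,a(x)]=\mathbb E[a(x)^2].$$
So $a(x)=0$ almost surely. Finitely many such functions cut out $\operatorname{aff}(X^*)$. □

Conversely, any point of $H$ can be played a constant fraction of the time without accumulating regret.

**Lemma 3.** *Let $K$ be a polytope and let $v$ be monotone and polynomial. Every $x\in H$ occurs in a periodic sequence with bounded swap regret.*

*Proof.* Let $\phi_1,\dots,\phi_m$ be the vertices of $\Phi$, and put $h_k(y)=g(y,\phi_k(y))$. Each $h_k$ is a polynomial that is nonpositive on $X^*$. Let $I$ be the set of $k$ for which $h_k$ is not identically zero on $\operatorname{aff}(X^*)$.

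The convex set $X^*$ has nonempty interior in its affine hull. It therefore contains a point $y$ at which $\prod_{k\in I}h_k$ is nonzero. Then $h_k(y)<0$ for $k\in I$, while $h_k(x)=h_k(y)=0$ for $k\notin I$. For a large integer $M$, we get $h_k(x)+Mh_k(y)\le0$ for all $k$. Repeat the block consisting of one copy of $x$ and $M$ copies of $y$. □

The last ingredient is a form of the classical fact that monotone operators are single-valued almost everywhere [19]. We include a short proof.

**Lemma 4.** *If $(K,v)$ is monotone, then $(K,v+\xi)$ has a unique equilibrium for Lebesgue-almost every $\xi$.*

*Proof.* Let $x$ and $x'$ be equilibria for bonuses $\xi$ and $\xi'$. Adding their equilibrium inequalities and using monotonicity gives $\langle\xi-\xi',x-x'\rangle\ge0$.

Let $I_i(\xi)$ be the interval of values that $x_i$ takes over the equilibria for $\xi$. Along a line parallel to the $i$-th axis, the inequality shows that these intervals have disjoint interiors. So only countably many of them have positive length. The length of $I_i(\xi)$ is upper semicontinuous in $\xi$, because the equilibrium correspondence has a closed graph. By Fubini's theorem the length vanishes almost everywhere, for each $i$. □

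**Theorem 5.** *Let $(K,v)$ be any monotone game.*

1. *Every no-swap-regret algorithm in self-play has frequent-iterate convergence to $H$.*
2. *If the equilibrium is unique, this is convergence to the equilibrium. Uniqueness holds in $(K,v+\xi)$ for almost every $\xi$.*
3. *If $K$ is a polytope and $v$ is polynomial, then $H$ is the smallest closed set for which part 1 holds. In particular, frequent-iterate convergence to $X^*$ is guaranteed if and only if $H=X^*$.*

*Proof.* Let $\mu_T$ be the empirical distribution of $x_1,\dots,x_T$. Since $K$ is compact, every subsequence of $(\mu_T)$ has a weakly convergent further subsequence. For each $\phi\in\Phi$, the function $g(x,\phi(x))$ is continuous. So (2) shows that every weak limit satisfies the hypothesis of Lemma 2. Hence $\int\operatorname{dist}(x,H)\,d\mu_T\to0$, and Markov's inequality gives part 1.

Part 2 follows from part 1 and Lemma 4. For part 3, suppose a closed set $C$ omits some $x\in H$. Lemmas 3 and 1 give a no-swap-regret algorithm that plays $x$ in a constant fraction of the rounds, and so does not converge to $C$. □

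### 3.1 Symmetric Zero-Sum Games

Let $K=\Delta_N$ and $v(x)=Ax$, where $A$ is skew-symmetric. A bonus $\xi$ produces the same gains $g$ as the skew-symmetric matrix with entries $A_{ij}+\xi_i-\xi_j$. Part 2 and Fubini's theorem therefore recover the convergence theorem of [15]. Moreover, starting from *any* matrix, genericity is needed in only $N-1$ of the $N(N-1)/2$ parameters.

For these games we can also give explicit inequalities. Normalize so that $|A_{ij}|\le1$. Let $p$ be a quasi-strict equilibrium, let $S$ be its support, and put $\gamma=\min_j(p-Ap)_j>0$. Thus $p_j\ge\gamma$ for $j\in S$, and $-(Ap)_j\ge\gamma$ for $j\notin S$.

**Lemma 6.** *Every sequence in $\Delta_N$ satisfies*
$$\sum_{t=1}^T\Big(\sum_{j\notin S}x_{t,j}+\sum_{j\in S}(Ax_t)_j^2\Big)\le\frac2\gamma\,\mathsf{SwapReg}_T \tag{4}$$
*and*
$$\frac1{T^2}\sum_{s,t=1}^T(x_s^\top Ax_t)^2\le\frac{4\,\mathsf{SwapReg}_T}{T}. \tag{5}$$

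*Proof.* Let $y$ be a random point of $\Delta_N$. Put $m(x)=\mathbb E_y[y^\top Ax]$ and
$$\phi(x)=\mathbb E_y\Big[\Big(1+\frac{y^\top Ax-m(x)}2\Big)y\Big].$$
The weights are affine in $x$, nonnegative and of mean one, so $\phi\in\Phi$. Since $x^\top Ax=0$,
$$g(x,\phi(x))=m(x)-\tfrac12m(x)^2+\tfrac12\mathbb E_y(y^\top Ax)^2. \tag{6}$$

For (4), let $y$ be the pure action $j$ with probability $p_j$. Then $\gamma\sum_{j\notin S}x_j\le m(x)\le1$. So (6) is at least $\frac12m(x)+\frac12\sum_jp_j(Ax)_j^2$, and summing over the iterates gives (4).

For (5), let $x$ and $y$ be independent uniformly random iterates. Skew-symmetry gives $\mathbb E\,m(x)=0$ and $\mathbb E_x[y^\top Ax]=-m(y)$. Hence
$$0\le\mathbb E\big(y^\top Ax-m(x)+m(y)\big)^2=\mathbb E(y^\top Ax)^2-2\,\mathbb E\,m(x)^2.$$
The expectation of (6) is therefore at least $\frac14\mathbb E(y^\top Ax)^2$. It is also at most $\mathsf{SwapReg}_T/T$. □

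Inequality (5) says that most pairs of iterates nearly tie, at a rate independent of the game and its dimension. Inequality (4) identifies the limit set:
$$H=\{x\in\Delta_N:\ x_j=0\text{ for }j\notin S,\ \ (Ax)_j=0\text{ for }j\in S\}.$$
Indeed, every equilibrium satisfies these linear equations, by (4) with $T=1$. Conversely, if $x$ satisfies them, then $p+\tau(x-p)$ is an equilibrium for small $\tau>0$. The criterion $H=X^*$ can thus be decided by linear programming: maximize $(Ax)_j$ over $H$ for each $j\notin S$. When the criterion fails, it can fail in every round.

**Example 1.** Take six actions $1,2,3,1',2',3'$. Unprimed actions tie with one another, and so do primed actions. Action $k'$ earns $-1$ against $k$, and $1/3$ against the other two unprimed actions. Against a mixture $x$ of unprimed actions, it earns $(1-4x_k)/3$. The uniform mixture on $\{1,2,3\}$ is a quasi-strict equilibrium. So $H$ is the whole unprimed triangle, while $X^*$ is the part of it where $x_1,x_2,x_3\ge1/4$.

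Cycle through the midpoints of the three sides of this triangle. Over one period, swapping an unprimed action $i$ to $k'$ gains $(1-4\sum_tx_{t,i}x_{t,k})/3$. This is $0$ if $i\ne k$ and $-1/3$ if $i=k$. All other swaps gain zero. The swap regret is therefore bounded, although a best response earns $1/3$ against *every* iterate.

### 3.2 Non-Monotone Games

Every restriction of a monotone game to a segment is monotone, so it enjoys convergence to equilibrium for almost every bonus. This property characterizes monotonicity.

**Lemma 7.** *If $(K,v)$ is not monotone, there are a segment $K'\subseteq K$ and a nonempty open set of bonuses $\xi$ with the following property. In $(K',v+\xi)$, some no-swap-regret algorithm in self-play stays bounded away from all equilibria.*

*Proof.* Choose $a,b\in K$ with $\langle v(b)-v(a),b-a\rangle>0$. Identify $K'=[a,b]$ with $[0,1]$, and put $F(s)=\langle v(a+s(b-a))+\xi,b-a\rangle$. For a nonempty open set of $\xi$, we have $F(0)<0<F(1)$.

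Alternate between $\tau$ and $1-\tau$. Over one period, the constant deviations to $0$ and to $1$ gain
$$-\tau F(\tau)-(1-\tau)F(1-\tau)\qquad\text{and}\qquad(1-\tau)F(\tau)+\tau F(1-\tau).$$
Both are negative for small $\tau>0$. The other two vertices of $\Phi$ are the identity and the reflection, and the reflection gains the sum of these two quantities. So the regret is bounded. For small $\tau$, both iterates are interior points where $F\ne0$, so they lie outside the closed set of equilibria. Apply Lemma 1. □

For an application, consider three players with two actions. A player who is alone in her choice pays $1$ to each of the others, and otherwise nothing is paid. Here $F(s)=4s-2$, and the inequalities $F(0)<0<F(1)$ survive small changes to the payoffs. Thus the theorem of [15] fails on an open set of symmetric three-player games whose payoffs sum to zero.

## 4 Swap Regret Controls the Rate and the Last Iterate

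Throughout this section, $K$ is a polytope, and $v$ is monotone on $K$ and has a Lipschitz derivative in a neighborhood of $K$. This includes all finite monotone games. Unspecified constants depend only on the game.

**Theorem 8.** *Consider either of the following games:*

1. *$(K,v)$, when $v$ is affine and has a quasi-strict equilibrium, which covers every symmetric zero-sum game;*
2. *$(K,v+\xi)$, for almost every $\xi$.*

*There is a constant $\kappa$ such that every sequence satisfies, for all $T$,*
$$\sum_{t=1}^T\operatorname{dist}(x_t,H)^2\le\kappa\,\mathsf{SwapReg}_T.$$
*The rate is optimal whenever the equilibrium $p$ is unique and is not a vertex of $K$. For each $\alpha\in[\frac12,1)$, some algorithm with swap regret $O(T^\alpha)$ then has $\sum_{t\le T}\|x_t-p\|^2=\Theta(T^\alpha)$ in self-play.*

As noted in [15], sublinear swap regret cannot imply last-iterate convergence, since an algorithm can insert rare arbitrary rounds. This obstacle disappears if regret is measured against variance instead of time. On the simplex, let
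$$V_T=\sum_{t=1}^T\sum_jx_{t,j}\big(r_{t,j}-\langle r_t,x_t\rangle\big)^2.$$
Call an algorithm *variance-adaptive* if it guarantees $\mathsf{SwapReg}_T\le f(V_T)$ for some nondecreasing $f$ with $f(V)=o(V)$.

**Theorem 9.** *Let $K=\Delta_N$, and suppose the game has a quasi-strict equilibrium. There is a $b_0>0$ with the following property. If an algorithm guarantees*
$$\mathsf{SwapReg}_T\le a+bV_T\quad\text{for all }T,$$
*with constants $a$ and $0\le b<b_0$, then in self-play its swap regret is bounded and it has last-iterate convergence to $H$. This applies to every variance-adaptive algorithm. For the zero-sum games of Section 3.1, one can take $b_0=\gamma/2$.*

Both theorems come from one deviation. Fix a quasi-strict equilibrium $p$ with best-response face $Z$. Let $L$ be the linear space parallel to $Z$, let $P$ be the orthogonal projection onto $L$, and let $J=Dv(p)$. Note that $Pv(p)=0$. Define the error
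$$e(x)=\langle v(p),p-x\rangle+\|Pv(x)\|^2.$$
Both terms are nonnegative on $K$. The first vanishes exactly on $Z$. The second vanishes exactly when all strategies in $Z$ earn the same payoff against $x$.

**Lemma 10.** *There are $\phi\in\Phi$ and $c>0$ such that $g(x,\phi(x))\ge c\,e(x)$ for all $x\in K$. Consequently, every sequence satisfies*
$$c\sum_{t=1}^Te(x_t)\le\mathsf{SwapReg}_T. \tag{7}$$
*Moreover, every zero of $e$ in $K$ lies in $H$.*

*Proof.* Choose $\rho>0$ so that $p+w\in K$ whenever $w\in L$ and $\|w\|\le\rho$. For such $w$ and any $x\in K$, monotonicity gives
$$g(x,p)+\langle v(x),w\rangle=g(x,p+w)\ge-\langle v(p+w),x-p-w\rangle.$$
Substitute $v(p+w)=v(p)+Jw+O(\|w\|^2)$. Since $\langle v(p),w\rangle=0$ and $\langle v(p),p-x\rangle\ge0$, the right side is at least $-\langle Jw,x-p\rangle-C\|w\|^2$, where $C>0$ is independent of $x$ and $w$. Writing
$$q(x)=Pv(x)+PJ^\top(x-p),$$
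we obtain $g(x,p)\ge-\langle q(x),w\rangle-C\|w\|^2$.

Fix $0<\delta\le1/(2C)$ so small that $\delta\|q(x)\|\le\rho$ and $\delta\|PJ^\top(x-p)\|\le\rho$ throughout $K$. Taking $w=-\delta q(x)$ yields
$$g(x,p)\ge\tfrac\delta2\|q(x)\|^2. \tag{8}$$
Now define $\phi(x)=p-\frac\delta2PJ^\top(x-p)$. This map is affine and takes values in $K$. Since $\phi(x)-p=\frac\delta2(Pv(x)-q(x))$,
$$\begin{aligned}
g(x,\phi(x))&=g(x,p)+\tfrac\delta2\langle Pv(x),Pv(x)-q(x)\rangle\\
&\ge g(x,p)+\tfrac\delta4\|Pv(x)\|^2-\tfrac\delta4\|q(x)\|^2\\
&\ge\tfrac12g(x,p)+\tfrac\delta4\|Pv(x)\|^2,
\end{aligned}$$
where the last step uses (8). By (1), $g(x,p)\ge\langle v(p),p-x\rangle$. So we may take $c=\min(1/2,\delta/4)$.

Finally, suppose $e(x)=0$. Then $x\in Z$ and $Pv(x)=0$, so $x$ is an equilibrium of the restricted game $(Z,v)$, as is $p$. That game is monotone, so $y=p+\tau(x-p)$ is also an equilibrium of it for $\tau\in[0,1]$. Each vertex $z$ of $K$ outside $Z$ has $g(p,z)<0$, and hence $g(y,z)<0$ for small $\tau>0$. For such $\tau$ we have $y\in X^*$, which places $x$ in $\operatorname{aff}(X^*)$. □

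We need two more lemmas, both proved in Appendix A by standard methods. The first is a genericity argument in the manner of Harsanyi [9].

**Lemma 11.** *For almost every $\xi$, the game $(K,v+\xi)$ has a unique equilibrium, this equilibrium is quasi-strict, and $PJ:L\to L$ is invertible.*

The second is the variance analysis of exponential weights [3], applied to the Blum–Mansour algorithm [2]. This algorithm maintains a positive column-stochastic matrix $Q_t$ and plays its stationary distribution $x_t=Q_tx_t$. It updates column $i$ by $Q_{t+1}(j,i)\propto Q_t(j,i)\exp(\eta x_{t,i}r_{t,j})$.

**Lemma 12.** *Let rewards lie in $[-1,1]^N$ with $N\ge2$. If $0<\eta\le1/2$ and all entries of $Q_1$ are at least $\beta>0$, then Blum–Mansour guarantees*
$$\mathsf{SwapReg}_T\le\frac{N\ln(1/\beta)}\eta+\eta V_T.$$
*With restarts and no knowledge of the game, it guarantees $\mathsf{SwapReg}_T\le12\big(N\ln N+\sqrt{V_TN\ln N}\big)$.*

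*Proof of Theorem 8.* By (7), it suffices to show that $\operatorname{dist}(x,H)^2\le Ce(x)$ on $K$. We use Hoffman's bound [11]: the distance to the solution set of a feasible finite linear system is at most a constant times the total violation of the system.

In case 1, the zeros of $e$ are the points of $K$ that satisfy the linear equations $\langle v(p),p-x\rangle=0$ and $Pv(x)=0$. They include $p$ and lie in $H$. Hoffman's bound therefore gives
$$\operatorname{dist}(x,H)\le C\big(\langle v(p),p-x\rangle+\|Pv(x)\|\big). \tag{9}$$
Squaring proves the claim, because $\langle v(p),p-x\rangle$ is bounded on $K$.

In case 2, take $\xi$ as in Lemma 11 and absorb it into $v$, so that $H=\{p\}$. Write $x-p=u+u'$ with $u\in L$ and $u'\perp L$. By Hoffman's bound,
$$\|u'\|\le\operatorname{dist}(x,Z)\le C\langle v(p),p-x\rangle.$$
Also $Pv(x)=PJu+PJu'+O(\|x-p\|^2)$. Since $PJ$ is invertible on $L$,
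$$\|u\|\le C\big(\|Pv(x)\|+\|u'\|+\|x-p\|^2\big).$$
Together these give (9) in a neighborhood of $p$. Outside that neighborhood, $e$ is bounded below by a positive constant, by Lemma 10 and compactness. This proves the upper bound.

For optimality, choose $u\ne0$ with $p\pm u\in K$. For each vertex $\phi$ of $\Phi$, the function $h(x)=g(x,\phi(x))$ has a Lipschitz derivative and satisfies $h(p)\le0$. Hence
$$h(p+su)+h(p-su)\le Cs^2\qquad(0\le s\le1).$$
In rounds $2k-1$ and $2k$, play the two points $p\pm k^{(\alpha-1)/2}u$. This sequence has swap regret $O(T^\alpha)$ and summed squared distance $\Theta(T^\alpha)$. Lemma 1 turns it into an algorithm. □

*Proof of Theorem 9.* Let $S$ be the support of $p$, and let $\bar v(x)$ be the average of $v_j(x)$ over $j\in S$. Then $\|Pv(x)\|^2=\sum_{j\in S}(v_j(x)-\bar v(x))^2$. Quasi-strictness gives $\sum_{j\notin S}x_j\le C\langle v(p),p-x\rangle$. The variance of a round in which $x$ is played is therefore at most
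$$\sum_jx_j\big(v_j(x)-\bar v(x)\big)^2\le\|Pv(x)\|^2+C'\sum_{j\notin S}x_j\le C''e(x).$$
By (7), $b_0V_T\le\mathsf{SwapReg}_T$ with $b_0=c/C''$. In a zero-sum game the variance equals $\sum_jx_j(Ax)_j^2$, so (4) gives the same inequality with $b_0=\gamma/2$.

The regret guarantee now implies $\mathsf{SwapReg}_T\le a+(b/b_0)\,\mathsf{SwapReg}_T$. Thus
$$\mathsf{SwapReg}_T\le\frac a{1-b/b_0}\qquad\text{for all }T.$$
By (7), $\sum_te(x_t)<\infty$. Every limit point of $(x_t)$ is then a zero of $e$ and lies in $H$. Since $K$ is compact, $\operatorname{dist}(x_t,H)\to0$.

A variance-adaptive algorithm satisfies the hypothesis for every $b>0$, with $a=\sup_{V\ge0}(f(V)-bV)<\infty$. □

By Lemma 12, Theorem 9 applies to ordinary, non-optimistic Blum–Mansour with any sufficiently small fixed step size. Rock-Paper-Scissors has $\gamma=1/3$. Its last iterate therefore converges to the equilibrium for every $0<\eta<1/6$ and every common positive initialization. This covers the step size $\eta=0.001$ for which convergence is plotted in [15, Figure 1].

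## 5 Conclusion

In a finite monotone game, a no-swap-regret guarantee confines self-play to the affine hull of the equilibria, and to nothing smaller. In all zero-sum games and generic monotone games, it does so at an optimal rate, and a variance-adaptive guarantee controls the last iterate as well.

One question remains when $H\ne X^*$. The non-equilibrium trajectories constructed here come from algorithms tailored to the game. We do not know whether Blum–Mansour itself always approaches $X^*$ in such games.

## A Deferred proofs of Section 4

### A.1 Proof of Lemma 11

Uniqueness is Lemma 4. Since $K$ has finitely many faces, we may fix a face $Z$ of dimension $k$ and consider only those $\xi$ whose equilibrium $p$ lies in the relative interior of $Z$. Let $L$ and $P$ be the direction space and projection of this face.

Let $\mathcal N$ be the normal cone of $K$ along $Z$. It is a polyhedral cone of dimension $d-k$, and a linear functional in its relative interior is maximized over $K$ exactly on $Z$. The equilibrium condition says that $v(p)+\xi\in\mathcal N$.

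If $p$ is not quasi-strict, then $v(p)+\xi$ lies in the relative boundary $\partial\mathcal N$. So $\xi$ lies in the image of $Z\times\partial\mathcal N$ under the Lipschitz map $(x,y)\mapsto y-v(x)$. The domain is a finite union of polyhedra of dimension at most $d-1$, so the image is a null set.

Next, $Pv(p)+P\xi=0$. If $k\ge1$ and $PDv(p)$ is singular on $L$, then $P\xi$ is a critical value of the $C^1$ map $-Pv$ from the relative interior of $Z$ to $L$. Both spaces have dimension $k$, so by Sard's theorem the critical values are null in $L$. Their preimage under $P$ is null in $\mathbb R^d$. □

### A.2 Proof of Lemma 12

Put $\hat r_{t,j}=r_{t,j}-\langle r_t,x_t\rangle\in[-2,2]$. Replacing $r_t$ by $\hat r_t$ does not change the update. Let $W_{t,i}=\sum_jQ_t(j,i)\exp(\eta x_{t,i}\hat r_{t,j})$ be the normalizer of column $i$. Using $e^z\le1+z+z^2$ for $|z|\le1$, together with $\ln W\le W-1$ and $x_{t,i}^2\le x_{t,i}$, we get
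$$\sum_i\ln W_{t,i}\le\sum_{i,j}Q_t(j,i)\,x_{t,i}\big(\eta\hat r_{t,j}+\eta^2\hat r_{t,j}^2\big)=\eta^2\sum_jx_{t,j}\hat r_{t,j}^2.$$
The equality uses $Q_tx_t=x_t$ and $\langle\hat r_t,x_t\rangle=0$.

For any map $\pi:[N]\to[N]$, unrolling the updates gives
$$0\ge\sum_i\ln Q_{T+1}(\pi(i),i)\ge N\ln\beta+\eta\sum_{t,i}x_{t,i}\hat r_{t,\pi(i)}-\eta^2V_T.$$
The double sum is the gain of the swap $\pi$. This proves the first bound.

For the second, put $B=N\ln N\ge1$ and run phases $k=1,2,\dots$. Phase $k$ restarts from the uniform matrix with $\eta=2^{-k}$, and it ends once the variance accumulated during the phase reaches $4^kB$. Each round contributes variance at most $1$, so the regret of the phase is at most
$$2^kB+2^{-k}(4^kB+1)\le3\cdot2^kB.$$
If round $T$ belongs to phase $m$, the total regret is at most $6\cdot2^mB$. For $m=1$ this is $12B$. For $m\ge2$ we have $V_T\ge4^{m-1}B$, so it is at most $12\sqrt{BV_T}$. □
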